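# The Price of Trade-offs in Vector Optimization with Gaussian Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(\epsilon,\delta)$-PAC Pareto set identification with $K$ designs, $D$ objectives and independent Gaussian noise in each objective. The ordering complexity of Ararat and Tekin equals one for every cone that contains the positive orthant. We show that, for fixed $K$ and $\delta$, the sample complexity of such cones nevertheless grows like $\log D$ for the orthant, like $D/\log D$ when no objective may receive more than twice its equal share of importance, and like $D$ in the worst case. More generally, we determine the minimax sample complexity, up to absolute constants and jointly in all parameters, for every cone given by an ordered weighted average of the objectives. The answer involves a new quantity with a closed form, the *logistic width* of the cone. The lower bound holds for adaptive algorithms. It is attained by uniform sampling followed by deconvolution.

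## 1 INTRODUCTION

A learner faces $K$ designs with unknown means $\mu_1,\dots,\mu_K\in\mathbb R^D$, ordered by a known polyhedral cone $C$. Each evaluation of design $i$ returns an independent draw from $\mathcal N(\mu_i,\sigma^2I_D)$. The task, posed by Ararat and Tekin (2023), is to return an $\epsilon$-accurate Pareto set with probability at least $1-\delta$. We ask: *How much does the number of objectives cost, and which property of $C$ sets that cost?*

Section 1.1 explains why existing bounds leave this open. Section 1.2 describes our answer.

### 1.1 Motivation

Auer et al. (2016) and Kone et al. (2023) study Pareto set identification under the componentwise order. Ararat and Tekin (2023) introduce general cones and the ordering complexity $\beta=\max\{\beta_1,\beta_2\}$. For norm-subgaussian noise with unit parameter, they show that naïve elimination needs $O(K\beta^2\epsilon^{-2}\log(KD/\delta))$ evaluations. They also give a lower bound of order $K\beta_2^2\epsilon^{-2}\log(1/\delta)$, using noise supported on a line. Karagözlü et al. (2024) design an adaptive algorithm that nearly matches their lower bounds, and Korkmaz et al. (2024) treat Gaussian process models.

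Independent Gaussian noise, which Ararat and Tekin use in their experiments, has a norm-subgaussian parameter of order $\sigma\sqrt D$. Their upper bound therefore carries a factor $D$ that their lower bound does not have. For the orthant, a union bound over the objectives removes this factor. Every larger cone also has $\beta=1$, so one might hope to remove it for those cones too. This is impossible, even for a direct extension of their motivating example.

**Example 1.1.** With two objectives, giving each a weight of at least $\alpha$ is the same as giving each a weight of at most $1-\alpha$. With $D$ objectives, floors and caps define different cones, both with $\beta=1$. Fix $K$ and $\delta$. We will see that floors cost at most a factor $\log D$, whereas the cap $2/D$ costs a factor of order $D/\log D$.

The cause is that comparing two designs requires estimating a nonsmooth function of a Gaussian mean. Lepski et al. (1999), Cai and Low (2011) and Collier et al. (2020) analyze such problems for norms and additive functionals. In particular, Cai and Low show that the optimal error for the $\ell_1$ norm is of order $D/\sqrt{\log D}$. Juditsky and Nemirovski (2002), Blanchard et al. (2018) and Kania et al. (2025) study related tests of convex hypotheses, in general up to logarithmic factors. The functions that arise here depend on the ranks of the coordinates, and we need rates that are uniform in their weights and in the confidence level.

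### 1.2 Contributions

Let $T^*$ be the minimax expected number of evaluations, and put
$$\lambda=\log(K/\delta),\qquad \Lambda=\log(e+D/\lambda).$$

First, we define the logistic width $\gamma$ of a permutation-invariant cone. For every cone given by an ordered weighted average, we prove the lower bound in
$$T^*\asymp K\Big(1+\frac{\sigma^2}{\epsilon^2}F\Big),\qquad F=\beta_2^2\lambda+\frac{\gamma^2}{\Lambda}$$
(Theorem 4.1).

Second, we prove the matching upper bound, which holds for all permutation-invariant cones (Theorem 5.1). The algorithm samples as naïve elimination does, but can need a factor $\log D$ fewer evaluations.

Third, we construct a cone with $\beta=1$ for which the full factor $D$ is necessary (Theorem 4.2). The table lists the resulting orders of $F$. In every row, the guarantee of Ararat and Tekin corresponds to $F=D(\lambda+\log D)$.

| Cone | Exact order of $F$ |
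|---|---|
| Positive orthant | $\lambda+\log D$ |
| Weights capped at $1/s$, for an integer $s\le D/2$ | $\lambda+s\log^2(eD/s)/\Lambda$ |
| Hardest permutation-invariant cone containing the orthant | $\lambda+D/\Lambda$ |
| Hardest cone containing the orthant | $\lambda+D$ |

Complete proofs are in Appendix B.

## 2 THE ORDERING CONE AND ITS LOGISTIC WIDTH

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector and $g$ for a standard Gaussian vector.

Let $D\ge2$. Let $C=\{x: w_n^{\mathsf T}x\ge0\text{ for all }n\in[N]\}$ be pointed and solid, with unit normals and no redundant constraint. Put
$$\alpha_n=\max_{u\in C,\ \|u\|\le1}w_n^{\mathsf T}u,\qquad v_n=\frac{w_n}{\alpha_n},\qquad f(x)=\max_{n\in[N]} v_n^{\mathsf T}x.$$
The supplement of Ararat and Tekin (2023) shows that $\beta_2$ is the supremum of $\min_n v_n^{\mathsf T}x/\min_n w_n^{\mathsf T}x$ over the interior of $C$. Letting $x$ approach the relative interior of each facet gives $\beta_2=\max_n\|v_n\|$. If $C\supseteq\mathbb R^D_+$, then $v_n=w_n$, and $\beta=1$ by their Theorem 2.4.

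**Definition 2.1.** The cone $C$ is *symmetric* if it is invariant under permutations of the coordinates. It is *rank-weighted* if $w_1,\dots,w_N$ are the distinct rearrangements of one nonconstant unit vector with positive coordinate sum.

Every such vector defines an admissible cone. Its rearrangements span $\mathbb R^D$, and none is redundant because they lie on a sphere in a hyperplane that misses the origin.

**Definition 2.2.** The *logistic width* of a symmetric cone is
$$\gamma=f(\ell),\qquad\text{where }\ \ell_k=\log\frac{D+1-k}{k},\quad k\in[D].$$

Since $\|\ell\|^2\le2\sum_k\log^2(D/k)\le4D$, we have $\gamma\le2\beta_2\sqrt D$.

For a nonincreasing vector $a$, let $f_a(x)=\sum_k a_kx_{(k)}$, where $x_{(1)}\ge\dots\ge x_{(D)}$ are the sorted coordinates. For nonnegative $a$ this is, up to scale, an ordered weighted average (Yager, 1988). If $C$ is symmetric, then $f=\max_{a\in\mathcal V}f_a$, where $\mathcal V$ consists of the nonincreasing vectors among the $v_n$. If $C$ is rank-weighted, then $\mathcal V$ has one element.

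Let $S_k(x)=x_{(1)}+\dots+x_{(k)}$, and let $\bar a$ be the mean of the entries of $a$. For $1\le k<D$, put
$$R_k=S_k-\tfrac kD S_D,\qquad d_k=a_k-a_{k+1},\qquad k_*=\min\{k,D-k\},\qquad h_k=\log\frac{eD}{k_*}.$$
We have $R_k(x)=\max_{|I|=k}(\mathbf 1_I-\frac kD\mathbf 1)^{\mathsf T}x$. Hence $R_k$ is nonnegative, sublinear, $\sqrt{k_*}$-Lipschitz and invariant under shifts along $\mathbf 1$. Also $R_k(-x)=R_{D-k}(x)$. Summation by parts gives
$$f_a=\bar aS_D+\sum_{k<D}d_kR_k,\qquad \sum_{k<D}d_kR_k(x)=f_{a-\bar a\mathbf 1}(x)\le\|a\|\,\|x\|.\tag{1}$$
Because $S_k(\ell)=\log\binom Dk$,
$$f_a(\ell)=\sum_{k<D}d_k\log\binom Dk,\qquad \tfrac25k_*h_k\le\log\binom Dk\le k_*h_k.\tag{2}$$

**Example 2.3.** Say that $x\in C$ when $w^{\mathsf T}x\ge0$ for every admissible probability vector $w$.

(a) If all weights must be at least $\alpha\in[0,1/D)$, the extreme weights are the rearrangements of $(1-(D-1)\alpha,\alpha,\dots,\alpha)$. Then $\gamma\le\log D$, with equality for the orthant.

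(b) If all weights must be at most $1/s$, for an integer $s\le D/2$, the extreme weights are $\mathbf 1_I/s$ with $|I|=s$. Then $\gamma=s^{-1/2}\log\binom Ds\asymp\sqrt s\log(eD/s)$.

## 3 PARETO SET IDENTIFICATION

Throughout, $K\ge2$, $\epsilon,\sigma>0$ and $0<\delta\le1/100$. These parameters are known to the learner. Let $P^*$ be the Pareto set. By Proposition 4.2 of Ararat and Tekin (2023), their gap satisfies $m(i,j)=(-f(\mu_i-\mu_j))^+$. We use their success condition unchanged.

**Definition 3.1.** A set $P\subseteq[K]$ is *successful* if:

(i) for each $i\in P^*$, there are $j\in P$ and $u\in C$ with $\|u\|\le\epsilon$ and $\mu_j+u-\mu_i\in C$;

(ii) $m(i,j)\le\epsilon$ for all $i\in P$ and $j\in P^*$.

We let $T^*$ be the infimum of the worst-case expected number of evaluations. The infimum is over adaptive algorithms that succeed with probability at least $1-\delta$ for all means in $\mathbb R^D$.

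Every design is weakly dominated by a member of $P^*$. Hence a successful set satisfies
$$\text{for each } i\in[K]\text{ there is } j\in P\text{ with } f(\mu_i-\mu_j)\le\epsilon,\tag{3}$$
$$f(\mu_i-\mu_j)\ge-\epsilon\quad\text{for all } i\in P,\ j\in[K].\tag{4}$$
Conversely, every $P\supseteq P^*$ that satisfies (4) is successful.

## 4 LOWER BOUNDS

**Theorem 4.1** (Rank-weighted cones). *For every rank-weighted cone,*
$$T^*\gtrsim K\Big(1+\frac{\sigma^2}{\epsilon^2}\Big(\beta_2^2\lambda+\frac{\gamma^2}{\Lambda}\Big)\Big).$$

The proof arranges the designs in distant pairs. In each pair, the difference of the means is drawn from one of two priors, which are hard to tell apart but on which $f$ takes separated values. By (3) and (4), a successful output reveals the prior of every pair.

**Remark 4.2.** (a) The term $\log K$ comes from recovering many independent noisy bits, as in Feige et al. (1994). Extreme ranks are handled by the sparse prior familiar from signal detection (Baraud, 2002). For the other ranks we match moments, following Lepski et al. (1999) and Cai and Low (2011).

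(b) Two further ideas are needed to reach $\gamma$. Juditsky and Nemirovski (2002) and Blanchard et al. (2018) match $r$ moments of a measure on $[-1,0]$ with those of a measure that has an atom at distance about $r^{-2}$ to its right. We let the first measure leak mass $e^{-U}$ past zero, and move an atom of mass $e^{-U/32}$ out to distance about $U/r$. We then place one such pair at each scale of ranks and compare the two resulting laws with their average. Concavity prevents the contributions of different ranks from cancelling.

**Theorem 4.3** (A hardest cone). *For every $D\ge2$ there is a polyhedral ordering cone $C\supseteq\mathbb R^D_+$ such that, for all $K,\epsilon,\delta,\sigma$,*
$$T^*\gtrsim K\Big(1+\frac{\sigma^2}{\epsilon^2}(\lambda+D)\Big).$$

This is the construction announced as Theorem 4.2 in Section 1.2. Its facets form a random code, and the analysis uses the soft-covering idea of Wyner (1975).

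## 5 DECONVOLVED ELIMINATION AND ITS SAMPLE COMPLEXITY

Noise spreads out the coordinates of a vector and thereby inflates $S_k$. To correct this bias, we start from the formula of Rockafellar and Uryasev (2000),
$$S_k(x)=\min_{t\in\mathbb R}\{kt+H_x(t)\},\qquad H_x(t)=\sum_{l=1}^D(x_l-t)^+,\tag{5}$$
and apply a deconvolution kernel (Stefanski and Carroll, 1990) whose shape depends on $k$.

Put $B=\sqrt{\Lambda/3}$, and call $k$ *central* if $h_k<\Lambda/12$. For central $k$, let $m=\lceil h_k\rceil\ge2$. Let $\psi_k$ be the probability density proportional to $\operatorname{sinc}^{2m}(Bx/(2m))$, where $\operatorname{sinc}x=\sin x/x$. Its Fourier transform $\hat\psi_k$ vanishes outside $[-B,B]$. Let $\kappa_k$ be the function with Fourier transform $e^{\omega^2/2}\hat\psi_k(\omega)$. Define
$$\hat R_k(y)=\begin{cases}\inf_t\{kt+(H_y*\kappa_k)(t)\}-\frac kDS_D(y),&k\text{ central},\\ R_k(y),&\text{otherwise},\end{cases}$$
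and $\hat f_a=\bar aS_D+\sum_{k<D}d_k\hat R_k$.

> **Algorithm 1: Deconvolved Elimination**
>
> **Inputs:** $\epsilon$, $\sigma$, a budget $L$ per design, an estimator $\hat f$.
>
> 1. Evaluate each design $L$ times and form the empirical means $\hat\mu_i$.
> 2. For $i\ne j$, set $y_{ij}=\sqrt{L/2}\,(\hat\mu_i-\hat\mu_j)/\sigma$.
> 3. Return $P=\{i:\ \sigma\sqrt{2/L}\,\hat f(y_{ij})\ge-\epsilon/2\text{ for all }j\ne i\}$.

**Theorem 5.1.** *There is an absolute constant $c$ such that Algorithm 1 with $L=\lceil c\sigma^2F/\epsilon^2\rceil$ returns a successful set containing $P^*$ with probability at least $1-\delta$, in each of the following cases:*

*(i) $C$ is symmetric, $\hat f=\max_{a\in\mathcal V}\hat f_a$ and $F=\beta_2^2\lambda+\gamma^2/\Lambda$;*

*(ii) $C$ is arbitrary, $\hat f=f$ and $F=\beta_2^2(\lambda+D)$.*

Part (ii) is the elementary plug-in bound. For (i), we show that each central $R_k$ is estimated within order $k_*h_k/\sqrt\Lambda$, and that the remaining ranks need no correction. By (2), the errors add up to order $\gamma/\sqrt\Lambda$.

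The table in Section 1.2 follows from the three theorems, Example 2.3 and the inequality $\gamma\le2\beta_2\sqrt D$.

**Remark 5.2.** Naïve elimination does not attain these rates. Take $K=2$, fixed $\delta$, large even $D$, the cap cone with $s=D/2$, and $\mu_2-\mu_1=2\epsilon\mathbf 1/\sqrt s$. By (4), design 1 must be discarded. Naïve elimination discards it only if $\sigma\sqrt{2/L}\,f(g)\le2\epsilon$. Since $f(g)\asymp\sqrt D$ with probability tending to one, it needs $L\gtrsim\sigma^2D/\epsilon^2$. For small $\epsilon$, this exceeds the optimum by a factor of order $\log D$.

## 6 CONCLUSIONS

Under Gaussian noise, the product $D\log(KD/\delta)$ in the bound of Ararat and Tekin can be replaced by the sum $D+\log(K/\delta)$, and in general by nothing smaller. Symmetry among the objectives divides the first term by $\Lambda$, and in general by no more. For rank-weighted cones, $\beta_2$ and the logistic width determine the complexity.

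The cone-by-cone rate remains open for symmetric cones with several orbits of facets. Our hard instances use unrestricted means, and the deconvolution step uses the known noise law. Bounded means and unknown noise laws are natural next cases.

## A TABLE OF NOTATIONS

| Notation | Description |
|---|---|
| $f$, $f_a$ | $\max_nv_n^{\mathsf T}x$; ordered weighted sum with weights $a$ |
| $\beta_2$, $\gamma$ | Largest norm of the $v_n$; logistic width $f(\ell)$ |
| $S_k$, $R_k$ | Sum of the $k$ largest coordinates; $S_k-\frac kDS_D$ |
| $d_k$, $k_*$, $h_k$ | $a_k-a_{k+1}$; $\min\{k,D-k\}$; $\log(eD/k_*)$ |
| $\lambda$, $\Lambda$ | $\log(K/\delta)$ unless declared free; $\log(e+D/\lambda)$ |
| $\varphi$ | Standard normal density on $\mathbb R$ |

## B SUPPLEMENTAL PROOFS

We use the following standard results. For (T1), see Boucheron et al. (2013). For (T2), see Timan (1963).

**(T1)** Let $G$ be $1$-Lipschitz and $t\ge1$. Then $|G(g)-\mathbb EG(g)|\lesssim\sqrt t$ with probability at least $1-e^{-t}$, and likewise with the median in place of the mean. If $G$ is also convex and $\xi$ has independent coordinates in an interval of length $R$, then $|G(\xi)-\mathbb EG(\xi)|\lesssim R\sqrt t$ with the same probability (Talagrand's inequality).

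**(T2)** (Bernstein's inequalities.) A polynomial $Q$ of degree at most $r$ satisfies, for all $z\in\mathbb C$,
$$|Q(z)|\le\big(|z|+\sqrt{|z|^2+1}\big)^r\max_{[-1,1]}|Q|\le e^{r|z|}\max_{[-1,1]}|Q|.$$
If $\psi$ is integrable and $\hat\psi$ vanishes outside $[-B,B]$, then $\|\psi'\|_1\le B\|\psi\|_1$.

### B.1 Reduction to two priors

Let $\lambda\ge1$ be a free parameter. For priors $\Pi_0,\Pi_1$, let $p_0,p_1$ be the corresponding densities of $\theta+g$. Call the pair *$\lambda$-close* if
$$\int\min\{p_0,e^\lambda p_1\}\ge\tfrac34.$$
Let $\rho(f,\lambda)$ be the supremum of all $\Delta\ge0$ for which some $\lambda$-close pair is carried by two bounded sets whose images under $f$ lie on opposite sides of an interval of length $\Delta$. It is nondecreasing in $\lambda$.

**Lemma B.1.** *Suppose that $\int p_0^2/p_1\le e^{\lambda/4}$ and $\Pi_i(\Theta_i)\ge1-e^{-\lambda}/16$ for $i=0,1$. Then the priors conditioned on $\Theta_0,\Theta_1$ are $\lambda$-close.*

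*Proof.* The inequality $\min\{x,y\}\ge x-x^2/(4y)$ gives $\int\min\{p_0,e^\lambda p_1\}\ge1-e^{-3\lambda/4}/4\ge7/8$. Each conditioned density is at least $p_i$ minus a nonnegative function of integral at most $e^{-\lambda}/16$. So conditioning lowers the integral by at most $1/8$. ∎

Point masses at distance $\sqrt\lambda/2$ have $\int p_0^2/p_1=e^{\lambda/4}$, so they are $\lambda$-close. We also note that, for densities $u_0,u_1$ with average $\bar u$, the bound $|u_i-\bar u|\le\bar u$ gives
$$\int u_i^2/\bar u=1+\int(u_i-\bar u)^2/\bar u\le1+\tfrac12\|u_0-u_1\|_1.\tag{6}$$

**Lemma B.2.** *Suppose that $v_n^{\mathsf T}\mathbf 1$ is positive and independent of $n$. Let $J=\lfloor K/2\rfloor$ and $\lambda_0=\log(J/(25\delta))$. Then*
$$T^*\gtrsim K\big(1+\sigma^2\rho(f,\lambda_0)^2/\epsilon^2\big).$$
*Moreover, $\lambda_0>1$ and $\frac15\log(K/\delta)\le\lambda_0\le\log(K/\delta)$.*

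*Proof.* Put $M=e^{\lambda_0}\ge4$. The last assertion follows from $M\le K/\delta\le75M\le M^5$.

Take a $\lambda_0$-close pair with separation $\Delta>0$. Shifting along $\mathbf 1$ adds a constant to $f$. So for a suitable $t$, the vector $x=3\epsilon\theta/\Delta+t\mathbf 1$ has $f(x)>\epsilon$ under one prior and $f(x)<-\epsilon$ under the other. Draw $J$ independent uniform labels in $\{0,1\}$, and draw each $x_j$ independently from the prior with the $j$th label.

Since $C$ is pointed and $D\ge2$, there is $z\notin C\cup(-C)$. Then $f(z)>0$ and $f(-z)>0$. Set
$$\mu_{2j-1}=Rjz+x_j,\qquad\mu_{2j}=Rjz,\qquad j\in[J],$$
and give a leftover design mean $0$. The $x_j$ are bounded, so for large $R$ we have $f(\mu_i-\mu_{i'})>\epsilon$ whenever $i\ne i'$ are not paired. By (3) and (4), a successful set contains $2j-1$ exactly when $f(x_j)>\epsilon$. It therefore determines all labels.

Let $L=\lfloor\sigma^2\Delta^2/(9\epsilon^2)\rfloor$. By sufficiency of the sample mean, the first $L$ observations of design $2j-1$ can be simulated from $\theta_j+g$. Their densities $q_0,q_1$ under the two labels thus satisfy $\int\min\{q_0,Mq_1\}\ge3/4$. Under label 0, this gives $\mathbb P(q_0>4Mq_1)\le1/3$. Markov's inequality gives $\mathbb P(q_1>4Mq_0)\le1/16$. Hence $q_0/q_1\in[1/(4M),4M]$ with unconditional probability at least $0.3$.

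Suppose that an algorithm uses at most $J(L+1)/20$ evaluations in expectation on every instance. After it stops, make further evaluations until each design $2j-1$ has at least $L$. Call $j$ *ambiguous* if design $2j-1$ now has exactly $L$ evaluations and $q_0/q_1\in[1/(4M),4M]$. On average, at most $J/20$ designs have more than $L$ evaluations. So the number $Z$ of ambiguous indices has $\mathbb EZ\ge J/4$.

The likelihood factorizes over the pairs, so the labels are independent given the whole record. For ambiguous $j$, both labels have posterior probability at least $1/(5M)=5\delta/J$. By concavity in $Z\in[0,J]$, the failure probability is at least
$$\mathbb E\big[1-(1-5\delta/J)^Z\big]\ge\tfrac14(1-e^{-5\delta})>\delta.$$
Thus $T^*\ge J(L+1)/20$. Finally, $L+1\ge\max\{1,\sigma^2\Delta^2/(9\epsilon^2)\}$. ∎

### B.2 Matching moments with unequal tails

**Lemma B.3.** *Let $r$ be an integer, $0<V\le U\le r$, and $\tau=V^2/(36rU)$. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $r$ such that*
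$$\nu_0((0,1])\le e^{-U},\qquad\nu_1([\tau,1])\ge e^{-V}.$$

*Proof.* Put $\omega=V/(3U)$ and $x_0=(U/r)\sinh^2(\omega/2)\in[\tau,1]$. Consider the probability measures on $[-1,1]$ with $\nu_0([-1,0])\ge1-e^{-U}$, and those with $\nu_1(\{x_0\})\ge e^{-V}$. Their moment vectors form two compact convex sets. Suppose that these are disjoint.

Strict separation gives a polynomial $Q$ of degree at most $r$ with $\inf_{\nu_1}\int Q\,d\nu_1>\sup_{\nu_0}\int Q\,d\nu_0$. Add a constant so that $\min_{[-1,1]}Q=0$. The inequality becomes
$$e^{-V}Q(x_0)>(1-e^{-U})\max_{[-1,0]}Q+e^{-U}\max_{[-1,1]}Q.$$
Scale so that $Q(x_0)=1$. Then $|Q|<e^{-V}$ on $[-1,0]$ and $|Q|<e^{U-V}$ on $[-1,1]$.

Let $\Psi(\zeta)=Q\big(\frac U{4r}(\zeta+\zeta^{-1}-2)\big)$, so that $\Psi(e^\omega)=1$. On $|\zeta|=1$, the argument of $Q$ lies in $[-1,0]$, so $|\Psi|<e^{-V}$. On $|\zeta|=e$, it has modulus at most $2U/r$, so $|\Psi|<e^{3U-V}$ by (T2). Hadamard's three-circles theorem gives
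$$0=\log|\Psi(e^\omega)|<-V+3U\omega=0,$$
a contradiction. ∎

### B.3 Proof of Theorem 4.1

For a rank-weighted cone, $f=f_a$ with $\|a\|=\beta_2$, and Lemma B.2 applies. Replacing $\lambda$ by $\lambda_0$ changes $\lambda$ and $\Lambda$ by bounded factors. So it suffices to prove the following.

**Proposition B.4.** *For every nonincreasing $a\in\mathbb R^D$ and every $\lambda\ge1$,*
$$\rho(f_a,\lambda)\gtrsim\|a\|\sqrt\lambda+f_a(\ell)/\sqrt\Lambda.$$

*Proof.* Normalize $\|a\|=1$, and write $\rho=\rho(f_a,\lambda)$ and $\gamma=f_a(\ell)$.

**Step 1: reductions.** The point masses at $\sqrt\lambda\,a/2$ and $0$ give
$$\rho\ge\sqrt\lambda/2.\tag{7}$$
Since $\gamma\le2\sqrt D\le2e^{\Lambda/2}\sqrt\lambda$, this settles the case of bounded $\Lambda$. Assume from now on that $\Lambda$ exceeds a large absolute constant. Then $\lambda e^\Lambda/2\le D\le\lambda e^\Lambda$.

Replacing $a$ by $(-a_D,\dots,-a_1)$ replaces $f_a(x)$ by $f_a(-x)$ and $d_k$ by $d_{D-k}$. It preserves $\rho$ and $\gamma$. By (2), we may therefore assume
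$$\gamma\le2(\Sigma_1+\Sigma_2),\qquad\Sigma_1=\sum_{k\le s}d_kkh_k,\qquad\Sigma_2=\sum_{s<k\le D/2}d_kkh_k.\tag{8}$$
Here $s=\lfloor De^{-2\Lambda/3}\rfloor\asymp\lambda e^{\Lambda/3}$, and $s\le D/2$.

**Step 2: extreme ranks.** Let $t^2=\Lambda/6$. Let $\Pi_0$ be the law of $t\mathbf 1_I$ for a uniform $s$-subset $I\subseteq[D]$, and let $\Pi_1$ be the point mass at $0$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963). With $I'$ an independent copy of $I$, this gives
$$\int p_0^2/p_1=\mathbb Ee^{t^2|I\cap I'|}\le\exp(s^2e^{t^2}/D)\le\exp(\lambda e^{-\Lambda/6})\le e^{\lambda/4}.$$
We have $R_k(\mathbf 1_I)\ge k/2$ for $k\le s$, and $|\bar a|st\le st/\sqrt D\le\sqrt\lambda$. By (1),
$$f_a(t\mathbf 1_I)\ge\frac t2\sum_{k\le s}d_kk-\sqrt\lambda.$$
Lemma B.1 and (7) yield $\sqrt\Lambda\sum_{k\le s}d_kk\lesssim\rho$.

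Put $y_k=(\log(\lambda/k))^+$ for $k\in[D]$. Then $h_k\le2\Lambda+y_k$ for $k\le D/2$, and $\|y\|^2\le\int_0^\lambda\log^2(\lambda/x)\,dx=2\lambda$. The vector $y$ is nonincreasing and has at most $D/2$ nonzero entries, so $R_k(y)\ge ky_k/2$. Thus (1) gives $\sum_kd_kky_k\le2\sqrt{2\lambda}$. Using (7) again,
$$\Sigma_1/\sqrt\Lambda\lesssim\rho.\tag{9}$$

**Step 3: freezing the extreme ranks.** Let $b=\lfloor s/2\rfloor$, $D'=D-2b$ and $a'=(a_{b+1},\dots,a_{D-b})$. Given priors with bounded support in $\mathbb R^{D'}$, append $b$ coordinates equal to a large constant and $b$ equal to its negative. This preserves closeness, and $f_a$ of the extended vector is $f_{a'}$ plus a constant. Hence $\rho\ge\rho(f_{a'},\lambda)$.

From here on, $S_l$ and $R_l$ are taken in dimension $D'$, while $d_k,k_*,h_k$ keep their meaning. By (1),
$$f_{a'}=\bar a'S_{D'}+G,\qquad G=\sum_{l<D'}d_{l+b}R_l.$$
The function $G$ is convex. By (2), its Lipschitz constant is at most
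$$\sum_{b<k<D-b}d_k\sqrt{k_*}\lesssim\gamma/\sqrt b.\tag{10}$$

**Step 4: one pair of measures per scale.** For $s<k\le D/2$, put $l=k-b$. Then $l\ge k/2$ and $e^{-\Lambda}\le l/D'\le k/D\le1/2$. Let $\eta_j=2^{-2^j}$ for $j\ge0$. The *level* of $k$ is the index $j$ with $\eta_j^2<l/D'\le\eta_j$. It satisfies
$$h_k/5\le\log(1/\eta_j)\le\Lambda.\tag{11}$$
Some residue class of levels modulo 5 accounts for at least a fifth of $\Sigma_2$. Let $\mathcal J$ be the set of levels that occur in this class.

Put $r=\lceil8\Lambda\rceil$ and $A=\sqrt r/7$. For $j\in\mathcal J$, apply Lemma B.3 with $U=8\log(1/\eta_j)$ and $V=U/32$, and call the resulting offset $\tau_j$. Transport both measures by $x\mapsto A(2j+1+x)$. For $i=0,1$, let $\nu_i$ be the mixture of the $i$th transported measures with weights $\eta_j^{1/4}$, with the remaining mass at $0$. Since $\eta_{j+5}^{1/4}=\eta_j^8$, the weights sum to at most $2^{-1/4}+2^{-7}<1$. By (11), both laws live on an interval $[0,O(\Lambda^{3/2})]$.

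Write $F_i(t)=\nu_i((t,\infty))$. The levels above $j$ have total weight at most $2\eta_j^8$. So on $I_j=[A(2j+1),A(2j+1+\tau_j))$,
$$F_1\ge\eta_j^{1/2}\ge\sqrt2\,\eta_j,\qquad F_0\le3\eta_j^8\le\tfrac3{64}\eta_j^2.\tag{12}$$
By (11), $|I_j|\gtrsim h_k/\sqrt\Lambda$ for every $k$ of level $j$.

**Step 5: the scales do not cancel.** If $\xi\in\mathbb R^{D'}_+$ has i.i.d. coordinates with tail function $F$, then
$$\mathbb ES_l(\xi)=\int_0^\infty\Phi_l(F(t))\,dt,\qquad\Phi_l(p)=\mathbb E\min\{l,\mathrm{Bin}(D',p)\}.$$
Since $\Phi_l'(p)=D'\,\mathbb P(\mathrm{Bin}(D'-1,p)<l)$, the function $\Phi_l$ is nondecreasing and concave. Moreover,
$$\min\{l,D'p\}-\sqrt l\le\Phi_l(p)\le\min\{l,D'p\}.$$
The lower bound follows from the binomial variance when $D'p\le l$, and then from monotonicity.

Let $\bar\nu=(\nu_0+\nu_1)/2$, with tail $\bar F$. By concavity, $2\Phi_l(\bar F)-\Phi_l(F_0)-\Phi_l(F_1)\ge0$ for all $l$ and $t$. If $k=l+b$ has level $j\in\mathcal J$, then by (12) this expression is, on $I_j$, at least
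$$\sqrt2\,l-2\sqrt l-\tfrac3{64}l-l\ge l/4,$$
because $l\ge s/2$ is large. The expectation of $S_{D'}$ is affine in the law of a coordinate. Therefore
$$2\mathbb E_{\bar\nu}G-\mathbb E_{\nu_0}G-\mathbb E_{\nu_1}G\gtrsim\Sigma_2/\sqrt\Lambda.$$
Choose $\nu\in\{\nu_0,\nu_1\}$ with
$$\mathbb E_{\bar\nu}G-\mathbb E_\nu G\gtrsim\Sigma_2/\sqrt\Lambda.\tag{13}$$

**Step 6: the priors.** Let $g'$ be an independent standard Gaussian vector in $\mathbb R^{D'}$, and put
$$\theta=\xi-\frac{S_{D'}(\xi+g')}{D'}\,\mathbf 1.$$
Let $\Pi_0$ and $\Pi_1$ be the laws of $\theta$ when $\xi$ has i.i.d. coordinates with law $\nu$ and $\bar\nu$, respectively. Then $G(\theta)=G(\xi)$ and $S_{D'}(\theta)=-S_{D'}(g')$.

The observation $\theta+g$ is a function of $(\xi+g,\xi+g')$. In each coordinate, this pair is equivalent to one observation of $\sqrt2\,\xi_l$ in standard Gaussian noise. Let $u_0,u_1$ be the densities of that observation under $\nu_0,\nu_1$.

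Suppose that $\chi$ is the difference of two probability measures on $[-\sqrt2A,\sqrt2A]$ with equal moments up to order $r$. Cauchy–Schwarz and the Hermite expansion give
$$\|\chi*\varphi\|_1^2\le\int\frac{(\chi*\varphi)^2}{\varphi}=\sum_{i>r}\frac{(\int x^i\,d\chi)^2}{i!}\le4\sum_{i>r}\Big(\frac{2eA^2}{i}\Big)^i\le e^{-2r}.$$
Applying this to each translated component gives $\|u_0-u_1\|_1\le e^{-r}$. By (6), independence and data processing,
$$\int p_0^2/p_1\le\exp(De^{-8\Lambda})\le e^{\lambda/4}.$$

By (T1) and (10), under either prior, the following hold together with probability at least $1-e^{-\lambda}/16$:
$$|G(\theta)-\mathbb EG|\lesssim\Lambda^{3/2}\gamma\sqrt{\lambda/b}\lesssim\Lambda^{3/2}e^{-\Lambda/6}\gamma,\qquad|S_{D'}(\theta)|\lesssim\sqrt{D'\lambda}.$$
The coordinates of $\theta$ differ by $O(\Lambda^{3/2})$, so these conditions confine $\theta$ to a bounded set. They also give $|\bar a'S_{D'}(\theta)|\lesssim\sqrt\lambda$. Lemma B.1, (13) and (7) now imply
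$$\Sigma_2/\sqrt\Lambda\lesssim\rho+\Lambda^{3/2}e^{-\Lambda/6}\gamma.$$
With (8) and (9), we obtain $\gamma/\sqrt\Lambda\lesssim\rho+\Lambda^{3/2}e^{-\Lambda/6}\gamma$. For large $\Lambda$, the last term is absorbed into the left side. ∎

### B.4 Proof of Theorem 4.3

For bounded $D$, the orthant works by Theorem 4.1. Let $D$ be large, and put $d=\lfloor D/2\rfloor$ and $t=1/32$. Let $\mathcal X$ be the set of 0–1 vectors with exactly one 1 in each pair of coordinates $\{2i-1,2i\}$, $i\le d$, and no other 1.

Let $\Pi_1$ be uniform on $t\mathcal X$. Draw $x_1,\dots,x_{N_0}$ independently and uniformly from $\mathcal X$, where $N_0=\lceil e^{d/16}\rceil$. Let $\Pi_0$ be the empirical law of the $tx_i$.

The total variation distance between $\mathcal N(te_1,I_2)$ and $\mathcal N(te_2,I_2)$ is at most $t$. By (6), for $x\in\mathcal X$ the density $p_x$ of $tx+g$ satisfies $\int p_x^2/p_1\le(1+t)^d\le e^{d/32}$. Expanding the square and averaging over the draws,
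$$\mathbb E\int p_0^2/p_1\le1+e^{d/32}/N_0\le e^{1/4}.$$
Fix draws for which $\int p_0^2/p_1\le e^{1/4}$.

Add at most $D$ further 0–1 vectors with exactly $d$ ones, so that the list spans $\mathbb R^D$. Delete repetitions and divide by $\sqrt d$ to obtain the normals $w_n$. As after Definition 2.1, the resulting cone is pointed and has no redundant constraint. It contains $\mathbb R^D_+$, so $v_n=w_n$ and $v_n^{\mathsf T}\mathbf 1=\sqrt d$.

On the support of $\Pi_0$, we have $f=t\sqrt d$. For uniform $x\in\mathcal X$, each $\sqrt d\,w_n^{\mathsf T}x$ is a sum of $d$ independent 0–1 variables and has mean at most $d/2$. By Hoeffding's inequality,
$$\Pi_1\big(f>\tfrac34t\sqrt d\big)\le(N_0+D)e^{-d/8}\le e^{-1}/16.$$
Lemma B.1 gives $\rho(f,\lambda_0)\ge\rho(f,1)\ge t\sqrt d/4$. The point masses at $\sqrt{\lambda_0}\,w_1/2$ and $0$ give $\rho(f,\lambda_0)\ge\sqrt{\lambda_0}/2$. Lemma B.2 completes the proof. ∎

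### B.5 Proof of Theorem 5.1

**Proposition B.5.** *Let $\lambda\ge1$, $\theta\in\mathbb R^D$ and $y=\theta+g$. With probability at least $1-e^{-2\lambda}$, simultaneously for all nonincreasing $a$,*
$$|\hat f_a(y)-f_a(\theta)|\lesssim\|a\|\sqrt\lambda+f_a(\ell)/\sqrt\Lambda.$$

*Proof.* We bound three parts of (1). Each bound holds on an event of probability at least $1-e^{-2\lambda}/3$ that does not depend on $a$.

**The linear part.** We have $|S_D(g)|\lesssim\sqrt{D\lambda}$, and hence $|\bar aS_D(g)|\lesssim\|a\|\sqrt\lambda$.

**Noncentral ranks.** Let $\mathcal B$ be the set of vectors $u$ with $\sum_{l\in I}|u_l|\le3|I|\sqrt{\log(eD/|I|)}$ for all nonempty $I\subseteq[D]$. A union bound over subsets and signs gives
$$\mathbb P(g\notin\mathcal B)\le\sum_{k=1}^D2^k(eD/k)^{k-9k/2}<\tfrac12.$$
Applying (T1) to the distance from $\mathcal B$, we may write $g=u+z$ with $u\in\mathcal B$ and $\|z\|\lesssim\sqrt\lambda$. For noncentral $k$,
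$$R_k(\pm u)\le6k_*\sqrt{h_k}\lesssim k_*h_k/\sqrt\Lambda.$$
The function $G=\sum_{k\text{ noncentral}}d_kR_k$ is sublinear. By (1) and (2),
$$|G(y)-G(\theta)|\le\max_\pm\big(G(\pm u)+G(\pm z)\big)\lesssim f_a(\ell)/\sqrt\Lambda+\|a\|\sqrt\lambda.$$

**Central ranks.** If there are any, then $\Lambda>12$ and $D\ge\lambda e^\Lambda/2$. Let $W=\sup_t|H_y(t)-\mathbb EH_y(t)|$. Write
$$H_y-H_\theta=(H_{\theta+g^+}-H_\theta)-(H_\theta-H_{\theta-g^-}).$$
Each bracket is nonincreasing in $t$, has variance at most $D$, and has a continuous mean with values in $[0,D]$. For each bracket, choose $M+1$ points of $[-\infty,\infty]$, including both ends, between which its mean changes by at most $D/M$. By monotonicity, its expected uniform deviation is at most $D/M+\sqrt{(M+1)D}$. Taking $M=\lceil D^{1/3}\rceil$ gives $\mathbb EW\lesssim D^{2/3}$. Since $W$ is $\sqrt D$-Lipschitz in $g$, (T1) gives
$$W\lesssim D^{2/3}+\sqrt{D\lambda}\lesssim De^{-\Lambda/3}.$$

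Fix a central $k$. The transforms of $\psi_k$ and $\kappa_k$ have compact support and bounded third weak derivatives. Both functions are therefore $O(|x|^{-3})$, which justifies the convolutions below. By (T2), the series
$$\kappa_k=\sum_{i\ge0}\frac{(-1/2)^i}{i!}\psi_k^{(2i)}$$
converges in $L^1$, and $\|\kappa_k\|_1\le e^{B^2/2}=e^{\Lambda/6}$. We have $\mathbb EH_y=H_\theta*\varphi$ and $\varphi*\kappa_k=\psi_k$. Centrality gives $k_*\ge De^{-\Lambda/12}$. Hence
$$\|H_y*\kappa_k-H_\theta*\psi_k\|_\infty\le e^{\Lambda/6}W\lesssim k_*e^{-\Lambda/12}\lesssim k_*/\sqrt\Lambda.\tag{14}$$

Let $Z$ have density $\psi_k$, and put $\tilde S_k=\inf_t\{kt+\mathbb EH_\theta(t-Z)\}$. Jensen's inequality and (5) give $\tilde S_k\ge S_k(\theta)$. For the other direction, shift the minimizer in (5) by $c_0=4m/B$ if $k\le D/2$, and by $-c_0$ otherwise. Subadditivity of the positive part and symmetry of $Z$ give
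$$\tilde S_k\le S_k(\theta)+k_*c_0+D\,\mathbb E(Z-c_0)^+.$$
Since $\operatorname{sinc}\ge5/6$ on $[-1,1]$,
$$\mathbb E(Z-c_0)^+\le\frac{2m}B\cdot\frac12\Big(\frac65\Big)^{2m}\int_2^\infty x^{1-2m}\,dx\le\frac{2m}Be^{-m}.$$
As $De^{-m}\le k_*$, we obtain $0\le\tilde S_k-S_k(\theta)\le6mk_*/B$.

Finally, $\frac kD|S_D(g)|\lesssim\sqrt{D\lambda}\lesssim De^{-\Lambda/2}\lesssim k_*/\sqrt\Lambda$. Together with (14), these bounds give
$$|\hat R_k(y)-R_k(\theta)|\lesssim k_*h_k/\sqrt\Lambda.$$
Multiplying by $d_k$ and summing with (2) proves the proposition. ∎

We now prove the theorem. Each $y_{ij}$ has law $\mathcal N(\sqrt{L/2}\,(\mu_i-\mu_j)/\sigma,I_D)$. In case (i), apply Proposition B.5 and maximize over $a\in\mathcal V$. In case (ii), use $|f(\theta+g)-f(\theta)|\le\beta_2\|g\|$ and (T1). In both cases, the estimation error is $O(\sqrt F)$ with probability at least $1-e^{-2\lambda}$.

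Since $K^2e^{-2\lambda}\le\delta$, for a large enough $c$ we have, with probability at least $1-\delta$,
$$\big|\sigma\sqrt{2/L}\,\hat f(y_{ij})-f(\mu_i-\mu_j)\big|\le\epsilon/2\qquad\text{for all } i\ne j.$$
On this event, a discarded design $i$ has $f(\mu_i-\mu_j)<0$ for some $j$, so it is not Pareto optimal. A returned design satisfies (4). Thus $P$ contains $P^*$ and is successful. ∎
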